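# Matching the best multiplier and the best tree: the complexity of convex minimization with branch-and-bound oracles

Claude

*Autonomous unpublished manuscript*

**Abstract** Lagrangian dual functions are often evaluated by branch and bound, and partially inexact oracles try to avoid complete searches at poor multipliers. We ask how close any method can come to paying only for the best search at the best multiplier. The subproblem has $d$ binary variables. Its node bounds are convex $L$-Lipschitz functions of $n$ multipliers, which range over a compact convex set of diameter $D$. Work is counted in node relaxations, accessed through an oracle. Suppose that some unknown multiplier has an unknown variable-branching tree with $T$ leaves that proves a bound $\lambda$. Let $\kappa=LD/\epsilon$, $N=\min\{\kappa^2,n\}$ and $q=(d+1)^{2\lfloor\log_2T\rfloor}$. We show that $(\kappa q)^{O(\sqrt N)}$ relaxations suffice to find a multiplier with dual value at most $\lambda+\epsilon$. If $d\ge N$ and $T\ge\sqrt N$, then $2^{\Omega(\sqrt N)}$ relaxations are necessary in the worst case, even for randomized methods. This determines the exponent up to logarithmic factors. Our method for $N=\kappa^2$ needs only projections and returns a tree. The method for $N=n$ is economical only in its number of relaxations. For explicit mixed 0-1 programs, a suitable multiplier and tree cannot be produced in quasipolynomial time unless NP has quasipolynomial algorithms.

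**Keywords** Nondifferentiable optimization · Lagrangian relaxation · Inexact oracles · Branch and bound · Oracle complexity

## 1 Introduction

Our subject is the min-max problem

$$f_*:=\min\{f(u):u\in C\},\qquad f(u):=\max\{F_z(u):z\in\{0,1\}^d\},\tag{1.1}$$

where $C\subset\mathbb R^n$ is a nonempty compact convex set of Euclidean diameter at most $D$, and each $F_z$ is convex. We put $F_z\equiv-\infty$ for infeasible $z$. In Lagrangian relaxation, $u$ is the multiplier vector, and computing $f(u)$ means solving an integer subproblem.

Kiwiel [13], building on Gaudioso et al. [10], showed that bundle methods keep their convergence properties when this subproblem is abandoned as soon as an incumbent exceeds a target level. Such *partially inexact* oracles, and their on-demand versions [18], are meant to save work. In the experiments of [13] on the generalized assignment problem (GAP), they reduced the number of exact evaluations but not the running time. Counting oracle calls cannot settle how much work could be saved, because one call may explore a few nodes and the next exponentially many. We therefore count nodes.

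A *node* is a partial assignment $\rho\in\{0,1,*\}^d$. Its *bound* $h_\rho$ is either a convex $L$-Lipschitz function on $\mathbb R^n$ or identically $-\infty$. We assume that

$$h_\sigma\le h_\rho\ \text{ if }\sigma\text{ extends }\rho,\qquad h_z=F_z\ \text{ for }z\in\{0,1\}^d.\tag{1.2}$$

The usual LP bounds of a bounded Lagrangian subproblem have these properties. A *call* at $(\rho,u)$, with $u\in C$, solves one relaxation: it returns $h_\rho(u)$ and, if this value is finite, a subgradient. Methods learn about the bounds only through calls.

A *tree* branches on one free variable at each inner vertex. Its leaves are nodes, and every $z$ extends exactly one of them. A *certificate of level $\lambda$ and size $T$* is a point $u\in C$ together with a tree that has at most $T$ leaves, each satisfying $h_\rho(u)\le\lambda$. It proves $f(u)\le\lambda$.

The tree may depend on $u$ in any way, as it does in practice. For instance, the knapsack procedure of [15] used in [13] orders items by ratios that change with $u$. An ideal method would pay only for the smallest certificate, which suggests the following task.

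**Problem P.** Given $\lambda$, $T\ge2$ and $\epsilon\in(0,LD]$, return $u\in C$ with $f(u)\le\lambda+\epsilon$, or report failure. Failure may be reported only if no certificate of level $\lambda$ and size $T$ exists.

For $\lambda=f_*$, this asks us to solve (1.1) whenever some optimal multiplier is easy under some branching rule. A target level alone does not control the work. Let $C=[0,1]$ and $a\in C$. Let $h_\rho(u)=|u-a|$ for all incomplete nodes and for one hidden $z$, and let all other $F_z$ vanish. The root certifies $a$ at level $0$. Yet an oracle that must produce an incumbent above the target $0$ at some $u\ne a$ has to find the hidden $z$.

Throughout the paper we write

$$\kappa:=LD/\epsilon,\qquad N:=\min\{\kappa^2,n\},\qquad q:=(d+1)^{2\lfloor\log_2T\rfloor}\ge4.\tag{1.3}$$

Up to a logarithm, $N$ is the classical complexity of convex minimization with an exact oracle [16]. The number $q$ bounds the cost of finding a tree when the multiplier is known. Our main result (Theorem 5.2) is that the worst-case number $\mathcal W$ of calls needed for Problem P satisfies

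$$2^{\sqrt N/4-4}\ \le\ \mathcal W\ \le\ (\kappa q)^{O(\sqrt N)},\tag{1.4}$$

where the lower bound assumes $N\ge16$, $d\ge N$ and $T\ge\sqrt N$. The two exponents differ by a factor $O(\ln\kappa+\ln(d+1)\ln T)$. For comparison, trying a grid of multipliers puts $n$ in the exponent, and guessing a valid cut at each subgradient step puts $\kappa^2$ there.

The proof has three parts. First, we give a method that makes $(\kappa q)^{O(\kappa)}$ calls in any dimension and returns a certificate. It is quasipolynomial for fixed $\kappa$. It may close different nodes with different multipliers near a common center, and then combines them by convexity. When this is impossible, it needs to guess a cut only if that cut is deep.

Second, we reduce Problem P to instances in which $\kappa$ is replaced by about $\sqrt n$. The reduction uses a rescaling of the low-rank matrix whose entries are the values of candidate cuts at candidate multipliers.

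Third, we give a lower bound. It uses LP bounds truncated at zero, and its small tree is obtained by sorting the variables by their multipliers. Thus no combination of target levels, node limits and tree reuse can make the work polynomial in $n,d,T,\kappa$ in this model. We complement this with a hardness result for explicitly given programs.

We know of no published bounds for (1.1) in terms of its smallest certificate. The optimal methods for an unstructured maximum [2] are linear in the number of pieces, here $2^d$. Chan's implicit linear programming [6] reduces optimization to the worst-case cost of a feasibility test in fixed dimension. Reuse of trees under changing objectives is studied computationally in [9]. For a fixed multiplier, the search for a small tree is due to Ehrenfeucht and Haussler [8] and Beame and Pitassi [4]; see Gläser and Pfetsch [11] for branch and bound.

We borrow three further ideas. The averaging in §3 is Blackwell's [5]. The passage in §4 to a large, well-behaved submatrix of a low-rank matrix comes from work on the log-rank conjecture [14,17,19]. The random $t$-subsets of a ground set of size $O(t^2)$ in §5 are familiar from set disjointness [3].

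Two auxiliary procedures are described in §2. The two upper bounds are proved in §3 and §4, and the lower bounds in §5. Section 6 treats unknown levels and sums of subproblems, as in the GAP. All constants in $O(\cdot)$ are absolute.

## 2 Two auxiliary procedures

### 2.1 Searching for a small tree

Suppose a test declares any given node *closed* or *open*. We assume no consistency among its answers. The following is the recursion of [4,8]. Assertion (2) records what we need to know when it fails.

**Lemma 2.1** *There is a deterministic search that makes at most $q$ tests and ends in one of two ways.*

(1) *It returns a tree with at most $q$ leaves, all declared closed.*

(2) *It fails. In this case, for every tree $\mathcal T$ with at most $T$ leaves, some node declared open extends a leaf of $\mathcal T$.*

*Proof* Define $\mathrm{Search}(\rho,j)$ by the following loop. Test $\rho$. If it is closed, succeed. If it is open and $j=0$, fail. Otherwise run $\mathrm{Search}(\rho\cup\{z_i=b\},j-1)$ for all free $i$ and $b\in\{0,1\}$. If no such run succeeds, fail. If one does, branch on its $z_i$, attach its tree on side $b$, replace $\rho$ by $\rho\cup\{z_i=1-b\}$, and repeat the loop.

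The maximal number $q_j$ of tests satisfies $q_0=1$ and

$$q_j\le(d+1)+d(d+1)q_{j-1}\le(d+1)^2q_{j-1}.$$

We start at the root with $j=\lfloor\log_2T\rfloor$, so at most $q$ tests occur. The leaves of a returned tree are distinct tested nodes, which gives (1).

For (2), we show the following by induction on $j$. If $\mathrm{Search}(\rho,j)$ fails and fewer than $2^{j+1}$ leaves of $\mathcal T$ are compatible with $\rho$, then some node declared open extends a leaf of $\mathcal T$.

Let $\sigma$ be the last node of the loop. It extends $\rho$ and was declared open. Follow $\sigma$ down $\mathcal T$. If we reach a leaf, we are done. Otherwise we reach a branching on a variable $z_i$ that is free in $\sigma$. All leaves compatible with $\sigma$ lie below this vertex, with at least one on each side. Hence $j\ge1$, and one side $b$ has fewer than $2^j$ of them. Since $\mathrm{Search}(\sigma\cup\{z_i=b\},j-1)$ failed, the induction hypothesis applies. ∎

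### 2.2 Testing a node over a set of multipliers

Our tests ask whether a node can be closed anywhere in a given set. Standard cutting-plane arguments answer this question.

**Lemma 2.2** *Let $B\subset C$ be nonempty, compact and convex, and let $\eta\in(0,LD]$. For any node $\rho$ we can find either*

- *a point $y_\rho\in B$ with $h_\rho(y_\rho)\le\lambda+\eta$ (answer "closed"), or*
- *a polyhedral convex function $\check h_\rho\le h_\rho$ with $\check h_\rho>\lambda$ on $B$ (answer "open").*

*Using projections, this takes at most $1+(LD/\eta)^2$ calls. Using centroids, it takes at most $1+3n\ln(LD/\eta)$ calls.*

*Proof* Let $\check h$ be the maximum of the linearizations obtained so far, initially $-\infty$. Stop if $B':=\{x\in B:\check h(x)\le\lambda\}$ is empty, or if a call returns a value at most $\lambda+\eta$.

In the first version, start anywhere in $B$ and obtain each new query by projecting the preceding one onto $B'$. Every step is longer than $\eta/L$. The $k$th query belongs to all earlier sets $B'$, so each earlier step reduces the squared distance to it by at least $\eta^2/L^2$. Hence $(k-1)\eta^2/L^2\le D^2$.

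In the second version, query the centroid of $B'':=\{x\in B:\check h(x)\le\lambda+\eta\}$, measuring volume in the affine hull of $B$. (One call suffices if $B$ is a point.) Let $\theta:=\eta/(LD)$. If $x\in B'$, then $x+\theta(B-x)\subset B''$, so $\operatorname{vol}B''\ge\theta^n\operatorname{vol}B$. By Grünbaum's theorem [12], a halfspace containing the centroid of a convex body contains at least $1/e$ of its volume. Thus every call with value above $\lambda+\eta$ multiplies $\operatorname{vol}B''$ by at most $1-1/e<e^{-1/3}$. ∎

## 3 The localization method

### 3.1 The method

For use in §4, we allow a subset of $C$ and a different geometry. Let $W\subset C$ be nonempty, compact and convex. Let $(\cdot,\cdot)$ be a positive semidefinite symmetric bilinear form with seminorm $\|\cdot\|$. Let $\Delta>0$ bound the diameter of $W$ in this seminorm. Fix a level $\lambda$, a tolerance $\eta\in(0,LD]$ and an integer $K\ge1$, and put

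$$\delta:=\Delta/K,\qquad s:=\Delta/\sqrt K.\tag{3.1}$$

**Algorithm 3.1** (localization method)

**Step 0** (*Initialization*). Start a list of centers with any point of $W$.

**Step 1** (*Center selection*). If the list is empty, report failure. Otherwise remove a center $u$ from it. Let $\mathcal T$ consist of the root alone, labeled with the vector $Y=0$.

**Step 2** (*Refinement*). Perform $4K$ rounds. In each round, process every leaf $\sigma$ present at the start of the round as follows. With $Y$ its label, set

$$H:=\{x\in W:(Y,x-u)\le\delta\|Y\|/2\},\qquad B:=\{x\in H:\|x-u\|\le s\}.\tag{3.2}$$

Run the search of Lemma 2.1 from the root, testing nodes over $B$ by Lemma 2.2. If it fails, go to Step 4. Otherwise graft its tree at $\sigma$, following $\sigma$ at variables already fixed. Each resulting leaf extends a leaf $\rho$ of the grafted tree and receives the label $Y+y_\rho-u$.

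**Step 3** (*Termination*). Return $u$ and $\mathcal T$.

**Step 4** (*New centers*). With $Y$ and $H$ taken from the failed search, form the sets

$$G_0:=\{x\in W:(Y,x-u)\ge\delta\|Y\|/2\}\quad\text{if }\|Y\|>0,$$

$$G_\rho:=\{x\in H:\check h_\rho(x)\le\lambda\}\quad\text{for each test of this search answered "open"}.$$

In each nonempty set choose a point nearest to $u$ in $\|\cdot\|$. Call the step to this point *short* for $G_0$ and *long* otherwise. Add the point to the list, unless its path from the initial center has more than $4K^2$ short steps or more than $K$ long steps. Go to Step 1.

*Remark 3.2* (1) We always have $u\in B$, so Lemma 2.2 applies.

(2) A center has at most one short successor and at most $q$ long ones.

(3) The radius $s$ balances two costs. About $s^2/\delta^2$ rounds are needed in Step 2, and at most $\Delta^2/s^2$ long steps can be correct. Each round and each long step costs a factor $q$. The choice (3.1) makes both ratios equal to $K$, whereas $s=\delta$ or $s=\Delta$ would make one of them $K^2$.

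### 3.2 The case of a completed tree

**Lemma 3.3** *At Step 3, the tree $\mathcal T$ has at most $q^{4K}$ leaves. For each leaf $\sigma$ there is $y\in W$ with $h_\sigma(y)\le\lambda+\eta$ and $\|y-u\|\le\delta$.*

*Proof* A round multiplies the number of leaves by at most $q$. Let $Y_k=\sum_{j\le k}(y^j-u)$ be the successive labels on the path to $\sigma$. By (3.2),

$$\|Y_{k+1}\|^2\le\|Y_k\|^2+\delta\|Y_k\|+s^2\le(\|Y_k\|+\delta/2)^2+s^2.$$

Induction gives $\|Y_k\|\le k\delta/2+s\sqrt k$. For $k=4K$ we have $s/\sqrt k=\delta/2$, so the average $y$ of $y^1,\dots,y^k$ satisfies $\|y-u\|\le\delta$. Each $y^j\in W$ closed a node that $\sigma$ extends. Hence $h_\sigma(y^j)\le\lambda+\eta$ by (1.2), and convexity gives the same bound at $y$. ∎

### 3.3 The case of a failed search

**Lemma 3.4** *Suppose $u^*\in W$ has a certificate of level $\lambda$ and size $T$. Then one of the points $u'$ chosen at Step 4 satisfies*

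$$\|u'-u^*\|^2\le\|u-u^*\|^2-\begin{cases}\delta^2/4&\text{if its step is short,}\\ s^2&\text{if its step is long.}\end{cases}\tag{3.3}$$

*Proof* If $u^*\notin H$, then $\|Y\|>0$ and $u^*\in G_0$. By the Cauchy–Schwarz inequality, $G_0$ is at distance at least $\delta/2$ from $u$.

Suppose $u^*\in H$. By Lemma 2.1(2), some open node $\rho$ extends a leaf of the certificate. Then $\check h_\rho(u^*)\le h_\rho(u^*)\le\lambda$, so $u^*\in G_\rho$. Since $\check h_\rho>\lambda$ on $B$, the set $G_\rho\subset H$ is at distance at least $s$ from $u$.

In either case, a nearest point $u'$ of the convex set containing $u^*$ satisfies $\|u'-u^*\|^2\le\|u-u^*\|^2-\|u'-u\|^2$. ∎

### 3.4 Synthesis

**Proposition 3.5** *Algorithm 3.1 makes at most $(Kq)^{10K}$ node tests. If it reports failure, then no point of $W$ has a certificate of level $\lambda$ and size $T$.*

*Proof* A path with $j\le K$ long steps is determined by $j$ choices among at most $q$ successors and by the lengths of $j+1$ runs of short steps. So the number of centers is at most

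$$\sum_{j=0}^K(4K^2+1)^{j+1}q^j\le(5K^2q)^{K+1}.$$

Each center needs at most $q^{4K}$ searches, and hence at most $q^{4K+1}$ tests. Since $q\ge4$, the product is at most $(Kq)^{10K}$.

Suppose the algorithm fails although $u^*\in W$ has a certificate. Then every listed center reaches Step 4. Starting from the initial center, always follow the point given by Lemma 3.4. By (3.3), this path never has more than $4\Delta^2/\delta^2=4K^2$ short steps or more than $\Delta^2/s^2=K$ long steps. Thus each of its points is listed, and the path continues forever. This contradicts (3.3). ∎

**Theorem 3.6** *With $K=\lceil2\kappa\rceil$, Problem P can be solved deterministically with at most*

$$(1+4\kappa^2)(Kq)^{10K}=(\kappa q)^{O(\kappa)}$$

*calls. A returned point comes with a certificate of level $\lambda+\epsilon$ and size $q^{4K}$. The only auxiliary optimization problems are projections onto possibly empty intersections of $C$ with halfspaces and at most one ball.*

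*Proof* Take $W=C$, the Euclidean norm, $\Delta=D$ and $\eta=\epsilon/2$, and use the projection version of Lemma 2.2. By Lemma 3.3, every final leaf satisfies $h_\sigma(u)\le\lambda+\eta+L\delta\le\lambda+\epsilon$. The remaining assertions follow from Proposition 3.5. ∎

## 4 Exploiting the dimension

We now replace $\kappa$ in the exponent by roughly $\sqrt n$. We keep a finite set of candidate multipliers and a finite set of candidate cuts. One run of Algorithm 3.1, in a suitable geometry, will eliminate a definite fraction of one of these sets.

### 4.1 A scaling lemma

The following lemma supplies the geometry. Like the density increment arguments of [14,19], it trades the size of a submatrix against its regularity.

**Lemma 4.1** *Let $S\subset\mathbb R^n$ be a nonempty finite set, and let $A$ be a nonempty finite set of affine functions. Suppose that $|\ell(x)|\le1$ on $S\times A$, and that the average of these values is at least $\alpha\in(0,1/4]$. Let $R\ge1$ and $\Gamma:=1+n/R$. Then there are subsets $S'\subset S$ and $A'\subset A$, a probability $\nu$ on $A'$, an affine map $P$ into a Euclidean space, and vectors $w_\ell$ for $\ell\in A'$, with the following properties.*

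(1) *$|S'|\ge\alpha^{R+2}|S|/2$, and $\nu(\ell)\le\alpha^{-(R+1)}/|A|$ for all $\ell\in A'$.*

(2) *On $\operatorname{conv}S'$, the function $\langle w_\ell,P(\cdot)\rangle$ is a positive multiple of $\ell$.*

(3) *$\mathbb E_\nu|w_\ell|^2\le\Gamma$. Moreover, $|P(x)|\le4\sqrt\Gamma$ and $\mathbb E_\nu\langle w_\ell,P(x)\rangle\ge1$ for all $x\in\operatorname{conv}S'$.*

*Proof* Let $p:=1+1/R$, and let $\mathbb E$ without a subscript denote uniform averaging. Choose $\varphi:S\to\mathbb R_+$ and $\psi:A\to\mathbb R_+$ attaining

$$m:=\max\{\mathbb E[\varphi(x)\psi(\ell)\ell(x)]:\mathbb E\varphi^p=\mathbb E\psi^p=1\}.$$

Constant functions show that $m\ge\alpha$. Let $S_0$ and $A'$ be the supports of $\varphi$ and $\psi$. On these sets define

$$\mu:=\frac{\varphi^p}{|S|},\quad\nu:=\frac{\psi^p}{|A|},\quad a:=\varphi^{1/R},\quad b:=\psi^{1/R},\quad M(x,\ell):=\frac{\ell(x)}{m\,a(x)\,b(\ell)}.$$

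Take any functions $\xi$ on $S_0$ and $\zeta$ on $A'$. Comparing the maximizer with the normalizations of $\varphi(1+t\xi)$ and $\psi(1+t\zeta)$ gives, for small $|t|$,

$$\mathbb E_{\mu\times\nu}[(1+t\xi)(1+t\zeta)M]\le\|1+t\xi\|_{L^p(\mu)}\,\|1+t\zeta\|_{L^p(\nu)},\tag{4.1}$$

with equality at $t=0$. The first-order terms of (4.1) yield

$$\mathbb E_\nu M(x,\cdot)=1\quad(x\in S_0),\qquad\mathbb E_\mu M(\cdot,\ell)=1\quad(\ell\in A').\tag{4.2}$$

For $\xi$ and $\zeta$ with mean zero, the second-order terms yield

$$\mathbb E_{\mu\times\nu}[\xi\zeta M]\le(\mathbb E_\mu\xi^2+\mathbb E_\nu\zeta^2)/(2R).\tag{4.3}$$

Regard $M$ as an operator from $L^2(\nu)$ to $L^2(\mu)$. By (4.2), the constant functions form a singular pair with value $1$. By (4.3), all other singular values are at most $1/R$. The rank is at most $n+1$, because the functions $\ell$ are affine. Hence

$$M(x,\ell)=\sum_i\sigma_i\xi_i(x)\zeta_i(\ell),\qquad\sigma_i>0,\qquad\sum_i\sigma_i\le\Gamma,$$

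with orthonormal systems $\{\xi_i\}$ and $\{\zeta_i\}$. Define

$$(w_\ell)_i:=\sigma_i^{1/2}\zeta_i(\ell),\qquad P_0(x)_i:=\sigma_i^{-1/2}\,\mathbb E_\nu\!\left[\frac{\zeta_i(\ell)\,\ell(x)}{m\,b(\ell)}\right].$$

The map $P_0$ is affine, and $P_0(x)_i=a(x)\sigma_i^{1/2}\xi_i(x)$ on $S_0$. Therefore $\mathbb E_\nu|w_\ell|^2\le\Gamma$ and $\mathbb E_\mu[|P_0|^2/a^2]\le\Gamma$. For $x\in S_0$ we also have

$$\langle w_\ell,P_0(x)\rangle=\frac{\ell(x)}{m\,b(\ell)},\qquad\mathbb E_\nu\langle w_\ell,P_0(x)\rangle=a(x).\tag{4.4}$$

By (4.2), $a(x)=\mathbb E[\psi(\ell)\ell(x)]/m\le1/\alpha$, where the average is over $\ell$. Similarly $b\le1/\alpha$. Since $\varphi^p=a^{R+1}$ and $\psi^p=b^{R+1}$, we obtain

$$\mu\le\alpha^{-(R+1)}/|S|,\qquad\nu\le\alpha^{-(R+1)}/|A|.\tag{4.5}$$

Next, $\mu\{a<1/2\}\le2^{-(R+1)}\le1/4$, and $\mu\{|P_0|>2a\sqrt\Gamma\}\le1/4$ by Markov's inequality. The remaining points have mass at least $1/2$ and satisfy $a\in[1/2,1/\alpha]$. This range is covered by at most $1/\alpha$ intervals of the form $[c,2c]$. Choose $c$ so that the set $S'$ of remaining points with $a\in[c,2c]$ has $\mu(S')\ge\alpha/2$, and put $P:=P_0/c$.

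Now (1) follows from (4.5). Assertions (2) and (3) hold on $S'$ by (4.4) and the choice of $S'$, and they extend to $\operatorname{conv}S'$ by convexity. ∎

### 4.2 The method

Fix $R\ge1$, and put

$$\eta:=\epsilon/4,\qquad\alpha:=1/(8\kappa),\qquad\Gamma:=1+n/R,\qquad K:=\lceil16\Gamma\rceil.$$

Let $U\subset C$ be an $(\eta/L)$-net of $C$. Let $G$ be an $(\eta/D)$-net of the ball $\{g:|g|\le L\}$, contained in that ball. By the usual volume argument, each net may be chosen with at most $(9\kappa)^n$ points.

**Algorithm 4.2** (elimination method)

**Step 0** (*Initialization*). Set $S:=U$.

**Step 1** (*Trial point*). If $S=\emptyset$, report failure. Otherwise let $u$ be the average of $S$, and set

$$A:=\{(\eta+\langle g,\cdot-u\rangle)/(2LD):g\in G\}.$$

**Step 2** (*Stopping test*). If $A=\emptyset$, return $u$.

**Step 3** (*Localization*). Apply Lemma 4.1 to $S$ and $A$. Run Algorithm 3.1 with level $\lambda+\eta$, tolerance $\eta$, the integer $K$, the centroid version of the node test, and

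$$W:=\operatorname{conv}S',\qquad\|x-y\|:=|P(x)-P(y)|,\qquad\Delta:=8\sqrt\Gamma.$$

**Step 4** (*Elimination*). If that run fails, set $S:=S\setminus S'$ and go to Step 1. If it returns a center $v$, remove from $A$ the set

$$E:=\{\ell\in A':\langle w_\ell,P(v)\rangle>|w_\ell|/(2\sqrt\Gamma)\}\tag{4.6}$$

and go to Step 2.

Lemma 4.1 applies at Step 3, because every $\ell\in A$ satisfies $|\ell|\le1$ on $C$ and has average $\ell(u)=\alpha$ over $S$.

**Lemma 4.3** *Whenever Algorithm 4.2 stops, its answer to Problem P is correct.*

*Proof* Suppose a certificate of level $\lambda$ and size $T$ exists. A nearest point of $U$ has a certificate of level $\lambda+\eta$ with the same tree. By Proposition 3.5 this point is never removed from $S$, so failure is not reported.

Next, suppose the trial point satisfies $F_z(u)>\lambda+4\eta$ for some $z$. Choose $g\in G$ within $\eta/D$ of a subgradient of $F_z$ at $u$. If $y\in C$ and $F_z(y)\le\lambda+2\eta$, then $\langle g,y-u\rangle<-2\eta+\eta$. Thus the corresponding function $\ell\in A$ satisfies

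$$\ell(y)<0\quad\text{whenever }y\in C\text{ and }F_z(y)\le\lambda+2\eta.\tag{4.7}$$

Consider a run at Step 3 that returns $v$, and suppose $\ell\in A'$. Apply Lemma 3.3 to the leaf that $z$ extends. It gives $y\in W$ with $F_z(y)\le\lambda+2\eta$ and

$$|P(v)-P(y)|\le\Delta/K\le1/(2\sqrt\Gamma).$$

By (4.7) and Lemma 4.1(2), we have $\langle w_\ell,P(y)\rangle<0$, and so $\ell\notin E$. Hence $\ell$ stays in $A$, and $u$ is not returned. ∎

**Lemma 4.4** *Step 4 removes at least the fraction $\beta:=\alpha^{R+2}/(64\Gamma^2)$ of $S$ or of $A$.*

*Proof* For $S$, this follows from Lemma 4.1(1). For $A$, Lemma 4.1(3), definition (4.6) and the Cauchy–Schwarz inequality give

$$1\le\mathbb E_\nu\langle w_\ell,P(v)\rangle\le\frac{\mathbb E_\nu|w_\ell|}{2\sqrt\Gamma}+4\sqrt\Gamma\,\mathbb E_\nu[1_E|w_\ell|]\le\frac12+4\Gamma\sqrt{\nu(E)}.$$

Thus $\nu(E)\ge1/(64\Gamma^2)$, and Lemma 4.1(1) yields $|E|\ge\beta|A|$. ∎

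### 4.3 Synthesis

**Theorem 4.5** *Problem P can be solved deterministically with at most*

$$(n\kappa q)^{O(1)}\exp\Big(O\big(\sqrt{n\ln(nq)\ln(8\kappa)}\,\big)\Big)\tag{4.8}$$

*calls.*

*Proof* Let $J:=1+n\ln(9\kappa)/\beta$. By Lemma 4.4, there are at most $J$ removals from $S$, and at most $J$ removals from $A$ for each trial point. Proposition 3.5 and Lemma 2.2 bound the number of calls by

$$(J+1)^2(Kq)^{10K}(1+3n\ln(4\kappa)).$$

Since $K\le17(n+1)$, the logarithm of this number is $O(R\ln(8\kappa)+(1+n/R)\ln(nq))$. Choose

$$R:=\max\Big\{1,\sqrt{n\ln(nq)/\ln(8\kappa)}\Big\}.$$

This gives (4.8), and Lemma 4.3 gives correctness. ∎

*Remark 4.6* (1) If $d$, $T$ and $\kappa$ are polynomial in $n$, the bound (4.8) is $\exp(O(\sqrt n\,\ln^{3/2}n))$.

(2) Theorem 4.5 counts relaxations only. Algorithm 4.2 manipulates nets of exponential size and solves the nonconvex problem of Lemma 4.1, so we claim no such bound on its running time. Also, its proof that $f(u)\le\lambda+\epsilon$ consists of many trees, not of a single certificate.

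## 5 Lower bounds

### 5.1 The oracle model

**Theorem 5.1** *Let $t\ge1$ be an integer, let $n=d=8t^2$, and let $C=\{u\in[0,1]^n:\sum_iu_i\le t\}$. There is a family of instances with $L=D=\sqrt{2t}$ and $f_*=0$, each having a certificate of level $0$ and size $t+1$, for which the following holds. Suppose a randomized method makes at most $k$ calls and, on every instance, finds $u\in C$ with $f(u)\le1/2$ with probability at least $1/2$. Then $k\ge2^{t-3}$.*

*Proof* Points of $C$ are nonnegative and have squared norm at most $t$, so the diameter is at most $\sqrt{2t}$. Let $X_0$ consist of the vectors in $\{0,1/d,1\}^d$ that have at most $t$ ones and at least $d/2$ nonzero entries. For a $t$-element set $I\subset\{1,\dots,d\}$ with indicator vector $1_I$, define

$$X_I:=\{x\in X_0:\operatorname{supp}x\cap I\ne\emptyset\}\cup\{1_I\},$$

$$h_\rho(u):=\max\big(\{0\}\cup\{1-\langle u,x\rangle:x\in X_I\text{ agrees with }\rho\}\big).\tag{5.1}$$

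Here "agrees" means that $x_i=\rho_i$ for every variable fixed by $\rho$. Thus $h_\rho$ is the LP bound over a face of $\operatorname{conv}X_I$, truncated at zero. These functions satisfy (1.2), and they are $\sqrt{2t}$-Lipschitz because $|x|^2\le t+1/d$. The only binary vector in $X_I$ is $1_I$. Therefore

$$f(u)=\max\{0,1-\langle u,1_I\rangle\},\qquad f_*=0.$$

At $u=1_I$, branch successively on the variables in $I$, always continuing on the zero side. A node with a one in $I$ has bound $0$. No vector of $X_I$ agrees with the final node, whose bound is therefore also $0$. This is the required certificate. Note that it results from branching in order of decreasing $u_i$.

We now assign to each call $(\rho,u)$ a *default answer* and a set $Z$ of $d/2$ indices, both independent of $I$. Say that $Z$ *splits* $I$ if $I$ meets both $Z$ and its complement. We check that the default answer is correct whenever $Z$ splits $I$.

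- If $\rho$ has more than $t$ ones, answer with the zero function and take any $Z$. No vector of $X_I$ agrees with $\rho$.
- Otherwise, if $\rho$ has more than $d/2$ zeros, answer with the zero function. Let $Z$ contain all indices not fixed to zero. No vector of $X_0$ agrees with $\rho$, and $1_I$ can agree only if $I\subset Z$.
- In the remaining case, let $Z$ consist of the ones of $\rho$ and enough free indices with the smallest values $u_i$. Let $x$ equal $1$ at those ones, $1/d$ on the rest of $Z$, and $0$ elsewhere. Answer with the value and a subgradient of $\max\{0,1-\langle\cdot,x\rangle\}$ at $u$.

In the last case, $x$ minimizes $\langle u,\cdot\rangle$ among the vectors of $X_0$ that agree with $\rho$. If $Z$ splits $I$, then $x\in X_I$. If, in addition, $1_I$ agrees with $\rho$, then $I$ contains the ones of $\rho$ and a free index $j\notin Z$. Since $u_j\ge u_i$ for every free $i\in Z$, we get $\langle u,1_I\rangle\ge\langle u,x\rangle$. So the default answer is correct.

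Let the oracle for $I$ give the default answer whenever it is correct. Fix the random bits of the method and run it on default answers. Its sets $Z$ and its output $\hat u\in C$ do not depend on $I$; if it gives no output, take $\hat u=0$.

Now choose $I$ uniformly. A given $Z$ fails to split $I$ with probability at most $2\cdot2^{-t}$. Hence the actual run differs from the default run with probability at most $2k2^{-t}$. Moreover, $\mathbb E\langle\hat u,1_I\rangle\le t^2/d=1/8$, so $f(\hat u)\le1/2$ has probability at most $1/4$. Averaging over the random bits gives $1/2\le1/4+2k2^{-t}$. ∎

Combining this with §§3–4 gives our main result.

**Theorem 5.2** *Let $\kappa$, $N$ and $q$ be as in (1.3).*

(1) *Problem P can be solved deterministically with $(\kappa q)^{O(\sqrt N)}$ calls.*

(2) *If $N\ge16$, $d\ge N$ and $T\ge\sqrt N$, then for some $C$, $L$ and $D$, every method that solves Problem P with probability at least $1/2$ needs at least $2^{\sqrt N/4-4}$ calls in the worst case. This holds even when it is known that $\lambda=f_*$ and that a certificate exists.*

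*Proof* (1) Use Theorem 3.6 if $\kappa^2\le n$. Otherwise use Theorem 4.5, noting that $\ln(n\kappa q)=O(\ln(\kappa q))$.

(2) Apply Theorem 5.1 with $t:=\lfloor\sqrt N/4\rfloor$, adding irrelevant variables and multipliers fixed at zero as needed. We have $8t^2\le\min\{n,d\}$, $t+1\le T$ and $\epsilon=2t/\kappa\le1/2$. ∎

### 5.2 Explicit integer programs

The polytopes in Theorem 5.1 are hidden from the method. If a certificate is required as output, an obstacle remains when the whole program is given.

We use the *minimum monotone satisfying assignment* problem [1]. Given a formula $\Phi$ of AND and OR gates, one seeks a smallest set of variables whose truth satisfies it. Dinur and Safra [7] proved that it is NP-hard to approximate this problem within a factor $2^{(\log|\Phi|)^{1-\gamma}}$, for any fixed $\gamma>0$.

**Theorem 5.3** *Consider explicitly given bounded mixed 0-1 linear programs whose objectives are affine in $u$. Let $C$ be an explicit polytope, and let $h_\rho$ be the LP bounds. Suppose an algorithm produces a certificate of level $1/4$ whenever one of level $0$ and size $T$ exists, in time quasipolynomial in $T$ and the input length. Then every problem in NP can be solved in quasipolynomial time.*

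*Proof* Let $\Phi$ have $d$ variables, and let $1\le t\le d$. Introduce binary variables $z_i$, and a continuous variable $y_g\in[0,1]$ for each gate $g$. For an occurrence $c$ of variable $i$, interpret $y_c$ as $z_i$. Impose the constraints

- $y_g\le y_c$ for each input $c$ of an OR gate $g$;
- $y_g\le\sum_cy_c$, summed over the inputs of an AND gate $g$;
- $y_g\ge1/(4t)$ for the output gate.

Maximize $1-\langle u,z\rangle$, with $C:=\{u\in[0,1]^d:\sum_iu_i\le t\}$.

Regard the zeros of a node $\rho$ as the true variables of $\Phi$. If they satisfy $\Phi$, then by induction every true gate has $y_g=0$, so the relaxation is infeasible. If they do not, give the value $1/(4t)$ to all free variables and false gates, and the value $0$ to true gates. This point is feasible, and hence

$$h_\rho(u)\ge\frac34-\sum_{i:\rho_i=1}u_i.\tag{5.2}$$

If a set $I$ of size $t$ satisfies $\Phi$, then $u=1_I$ has a certificate of level $0$ and size $t+1$, with the same tree as in Theorem 5.1.

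Conversely, take a certificate $(u,\mathcal T)$ of level $1/4$ with fewer than $2^k$ leaves. Call $i$ *heavy* if $u_i>1/(4k)$. There are at most $4kt$ heavy indices. Descend $\mathcal T$, taking the zero side at heavy variables and a side with the fewest leaves otherwise. Fewer than $k$ nonheavy variables are met. At the leaf reached, the right side of (5.2) is at least $1/2$. Its zeros must therefore satisfy $\Phi$, and there are at most $4kt+k\le5kt$ of them.

Run the assumed algorithm for every $t$, with $T=t+1$, subject to its time limit. Its output has quasipolynomial size, so $k$ is polylogarithmic in $|\Phi|$. The smallest satisfying set obtained is a polylogarithmic approximation, found in quasipolynomial time. The conclusion follows from [7]. ∎

For a known multiplier, Lemma 2.1 finds a certificate in quasipolynomial time. The obstacle in Theorem 5.3 therefore lies in choosing the multiplier and the tree together.

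## 6 Extensions and limitations

*Remark 6.1* (unknown level) Let $\lambda_T\ge f_*$ be the least level that has a certificate of size $T$, and suppose $\lambda_T$ lies in a known interval of length $V$. First solve Problem P at the upper endpoint. Then bisect, raising the lower endpoint after a failure and lowering the upper endpoint after a success. The lower endpoint never exceeds $\lambda_T$. After $O(\ln(2+V/\epsilon))$ runs we have a point with $f(u)\le\lambda_T+2\epsilon$.

*Remark 6.2* (several subproblems) In the GAP, $f=\sum_{i=1}^mf_i$, and each knapsack has its own tree. Suppose each $f_i$ has the form (1.1)–(1.2), with bounds $h_{i,\rho}$, and that $f_i\ge-V$ on $C$ for a known $V$. Suppose some multiplier has trees with $T$ leaves in total that prove levels $\lambda_i$ with $\sum_i\lambda_i\le\lambda$.

Apply our methods to $\max_i[f_i(u)-\theta_i]$ over the compact convex set

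$$\Big\{(u,\theta):u\in C,\ \theta_i\ge-V\text{ for all }i,\ \sum_i\theta_i\le\lambda\Big\},$$

with level $0$ and accuracy $\epsilon/m$. Use $\lceil\log_2m\rceil$ additional binary variables to select $i$, giving each index one or two codes. The bound of a node is the maximum of $h_{i,\rho}(u)-\theta_i$ over the compatible indices, so one call costs at most $m$ relaxations.

Branching first on the selectors gives a certificate of size at most $2T$, and any solution satisfies $f(u)\le\lambda+\epsilon$. Hence (4.8) applies in dimension $n+m$, with the parameters of this lifted problem. The number of relaxations thus depends on the sum of the tree sizes, not on their product.

*Remark 6.3* (limitations) Our benchmark consists of variable-branching trees with the given node bounds. It does not include multiplier-dependent cutting planes or dynamic programming. The algorithms establish complexity bounds and are not proposed as replacements for bundle codes. We have not determined the logarithmic factors in the exponent of (1.4), nor whether the bound (4.8) can also be attained in running time.
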